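\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\T}{\mathcal T}

\begin{document}
\title{The Price of Endpoint Feedback for the Safety of\\ Stochastic Linear Time-Delayed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krasovskii control barrier certificates for stochastic systems with a state delay $h$ lead to controllers that read only the current state $x_k$ and the delayed state $x_{k-h}$. We determine what such \emph{endpoint feedback} can achieve for linear plants with nondegenerate Gaussian noise and unconstrained inputs, allowing the feedback to be nonlinear, discontinuous and time-varying. Performance is measured by the \emph{safe radius}, the half-width of the smallest cube in which the state can be held for $h^2$ steps with probability $1/2$. Assume that the plant without its delayed term is controllable, and that no zero of its two-variable Hautus matrix has a coordinate of modulus one. Then the safe radius is $\Theta(\sqrt{\log h})$, $e^{\Theta(\sqrt h)}$ or $e^{\Theta(h)}$, and the location of the zeros decides which. The stretched exponential occurs on an open set of planar single-input plants. The last two rates limit every additively separable Krasovskii certificate. Up to the constant in the exponent, they are attained by time-invariant polynomial feedback of unrestricted degree. Reading a fixed number of additional samples, which depends on the plant but not on $h$, restores the radius $\Theta(\sqrt{\log h})$.
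\end{abstract}

\section{Introduction}
The state of a discrete-time plant with delay $h$ consists of its last $h+1$ samples, but only the newest and the oldest appear in its equation. It is tempting to feed back just these two. \citet{AANL} take this route to safety controller synthesis for stochastic polynomial systems. Their controllers have the form
\begin{equation}\label{poly}
u_k=F(x_k,x_{k-h})x_k+F_1(x_k,x_{k-h})x_{k-h},
\end{equation}
with polynomial matrices $F,F_1$. Their Krasovskii control barrier certificates are checked on pairs $(x_k,x_{k-h})$, so the size of the synthesis program is independent of $h$. One may try to improve this framework with higher degrees, sharper probability estimates or better relaxations. We ask how far any such improvement can go while the feedback reads the same two samples.

Linear theory does not answer this question. A nonlinear controller can write a message into the state, read it at the next step, and read it again $h$ steps later. Thus a memoryless controller can use the plant as its memory, and the available storage is set by the ratio between the size of the safe set and the noise level. A lower bound has to account for every such code.

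\textbf{Related literature on restricted feedback.} Barrier functionals for delayed systems go back to \citet{PJ}, and \citet{AANLb} design them from data. The closest results on safety with a truncated history are recent. \citet{Zhang} construct finite-memory certificates and give an example that limits all current-state policies. In that example the inputs cannot encode the discarded information. \citet{Cano} construct safety games that require a history of prescribed length. Here we fix one plant, let the delay grow, and allow encoding.

Several of our tools have classical origins. Rank conditions on the unit bidisk govern linear stabilization of two-dimensional systems \citep{Bisiacco}, and two-variable conditions also underlie delay-independent stabilization \citep{Kamen}. The advantage of signalling through the plant is the lesson of \citet{Witsenhausen}; see \citet{MS} for quantization strategies and \citet{AM} for time-varying decentralized control. The volume count in our lower bound is in the spirit of data-rate theorems \citep{TM,NE}. The harm done by one-way information flow is known from string instability \citep{SPH,FS}, and the benefit of preview against nonminimum-phase zeros from \citet{MCF}. We know of no earlier result that gives the growth of the safe radius with the delay over all nonlinear endpoint controllers.

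\textbf{Key contributions.} Consider $x_{k+1}=Ax_k+A_1x_{k-h}+Gu_k+Ew_k$ with $E$ invertible. Call $(s,t)\in\mathbb C^2$ a \emph{zero} if $[\,I-sA-tA_1,\ G\,]$ loses rank there, and an \emph{inner zero} if also $|s|,|t|<1$. Suppose that $(A,G)$ is controllable and that no zero has a coordinate of modulus one. We prove that the safe radius under endpoint feedback is
\begin{equation}\label{tri}
\begin{cases}
\Theta(\sqrt{\log h})&\text{if there is no inner zero,}\\
e^{\Theta(\sqrt h)}&\text{if there are inner zeros, all with }s\ne0,\\
e^{\Theta(h)}&\text{if there is an inner zero with }s=0.
\end{cases}
\end{equation}
The first rate is the size of the largest noise sample over the horizon, and no controller can beat it. The other two are attained within the class \eqref{poly}, up to the constant in the exponent. They also limit separable Krasovskii certificates of every degree, even when these are paired with controllers that read the whole history.

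We treat in the same way controllers that read $d$ more samples at each end of the history. For $d\ge1$, a zero with $0<|s|<1$ remains an obstruction as long as $|t|<|s|^d$. Hence some fixed $d$ removes the obstruction for each plant above, while no $d$ serves all planar plants.

\textbf{Organization.} Section~\ref{sec:problem} defines the safe radius and the zeros. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} constructs matching controllers and concludes \eqref{tri}. Section~\ref{sec:case} works out a planar example, and Section~\ref{sec:conclusion} lists what remains open.

\textbf{Notation and Preliminaries.} We write $|\cdot|$ for the maximum norm of column vectors and for the induced norm of matrices and row vectors. Coordinatewise rounding to a nearest integer is $\lfloor\cdot\rceil$. For a polynomial $p$ with scalar or matrix coefficients, $\|p\|$ is the sum of the norms of its coefficients. Logarithms are natural, and $0^0=1$. The letter $C$ denotes a constant, at least $2$, that may change between occurrences. Constants, including those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $A,A_1,G,E,d$ but never on $h$.

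\section{Problem Formulation}\label{sec:problem}
\subsection{Stochastic Linear Time-Delayed Systems}
We study
\begin{equation}\label{sys}
x_{k+1}=Ax_k+A_1x_{k-h}+Gu_k+Ew_k,\qquad k\ge0,
\end{equation}
where $x_k\in\RR^n$, $u_k\in\RR^m$, the $w_k$ are independent $\mathcal N(0,I_n)$ vectors, and $E$ is invertible. The history at time $k$ is $\mathbf x_k=(x_k,\dots,x_{k-h})$. The initial set is $X_a=[-1,1]^n$, and the unsafe set is $X_b=\{x:|x|>R\}$.

\begin{definition}[\textbf{Reach}]
A controller has reach $d\ge0$ if
\[
u_k=\Pi_k(x_k,\dots,x_{k-d};\ x_{k-h+d},\dots,x_{k-h})
\]
for Borel maps $\Pi_k$, which may depend on $h$. Endpoint feedback is the case $d=0$.
\end{definition}

\begin{definition}[\textbf{Safe Radius}]
For a horizon $\T\ge1$ and $\mu\in(0,1)$, let $R_d(h,\T,\mu)$ be the infimum of those $R\ge1$ for which some controller of reach $d$ achieves
\[
\PP\{|x_k|\le R\text{ for }1\le k\le\T\}\ge1-\mu\qquad\text{for every }\mathbf x_0\in X_a^{h+1}.
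\]
Define $R_{\rm poly}(h,\T,\mu)$ likewise, using the controllers \eqref{poly}. When $\T$ and $\mu$ are omitted, they are $h^2$ and $1/2$.
\end{definition}
Clearly $R_0\le R_{\rm poly}$.

\subsection{Krasovskii Control Barrier Certificates}
A \emph{separable certificate} is a nonnegative function $\mathcal B(\mathbf x_k)=g(x_k)+\sum_{i=1}^h\tilde g(x_{k-i})$, with $g,\tilde g:\RR^n\to\RR$ Borel, together with constants $\gamma_b>\gamma_a>0$, $\eta>0$ and a Borel feedback $u_k=u(\mathbf x_k)$, such that
\begin{subequations}
\begin{gather}
\mathcal B\le\gamma_a\text{ on }X_a^{h+1},\qquad \mathcal B\ge\gamma_b\text{ on }X_b\times(\RR^n\setminus X_b)^h,\\
\EE[\mathcal B(\mathbf x_{k+1})\mid\mathbf x_k]-\mathcal B(\mathbf x_k)\le\eta\quad\text{for all }\mathbf x_k.\label{drift}
\end{gather}
\end{subequations}
This includes the quadratic and polynomial certificates of \citet{AANL} with state set $\RR^n$. By the supermartingale inequality of \citet{Kushner}, as used in their Proposition~3.4, the closed loop started in $X_a^{h+1}$ enters $X_b$ within $\T$ steps with probability at most
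\begin{equation}\label{muh}
\mu_h=(\gamma_a+\eta\T)/\gamma_b .
\end{equation}

\subsection{Zeros and the Delay Exponent}
\begin{definition}[\textbf{Delay Exponent}]
Let
\[
Z_d=\{(s,t)\in\mathbb C^2:\ \operatorname{rank}[\,I-sA-s^dtA_1,\ G\,]<n\}.
\]
A point of $Z_d$ is inner if $|s|<1$ and $|t|<1$. The delay exponent at reach $d$ is $\nu=0$ if $Z_d$ has no inner point, $\nu=1$ if it has an inner point with $s=0$, and $\nu=1/2$ otherwise.
\end{definition}
Directly from the definition,
\begin{equation}\label{Zd}
Z_d=\{(s,t/s^d):(s,t)\in Z_0,\ s\ne0\}\qquad(d\ge1).
\end{equation}
Thus $\nu=1$ exactly when $d=0$ and $(A_1,G)$ has an uncontrollable eigenvalue of modulus greater than one.

\begin{lemma}\label{finite}
If $(A,G)$ is controllable, then $Z_d$ is finite and has no point with $t=0$.
\end{lemma}
\begin{proof}
By \eqref{Zd} it suffices to treat $d=0$. The points $[z:s:t]$ at which $[\,zI-sA-tA_1,\ G\,]$ loses rank form an algebraic subset of the projective plane. By the Hautus test it misses the line $t=0$. Every projective curve meets that line, so the subset is finite.
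\end{proof}

The following assumption is needed only for the upper bounds.
\begin{assumption}\label{ass}
The pair $(A,G)$ is controllable, and no point of $Z_d$ has a coordinate of modulus one.
\end{assumption}

\begin{problem}
For a fixed plant and reach $d$ satisfying Assumption~\ref{ass}, determine the growth of $R_d(h)$ as $h\to\infty$.
\end{problem}

\section{Lower Bounds on the Safe Radius}\label{sec:lower}
Write the trajectory in rows of about $h$ samples. Each entry then depends only on nearby entries above it or to its left. Information can move leftwards only by wrapping around the end of a row, and only a bounded amount fits through there. The next theorem compares this amount with the demand created by an inner zero.

\begin{theorem}[\textbf{Safety Probability at Reach $d$}]\label{lower}
Let $(s,t)\in Z_d$ be inner. Choose a complex row vector $\ell$ with $\ell G=0$, $\ell(I-sA-s^dtA_1)=0$ and $\operatorname{Re}\ell\ne0$, and let $\sigma$ be the Euclidean norm of $(\operatorname{Re}\ell)E$. For $R>0$ and integers $L,P\ge1$ with $h\ge2d+L$, put $N=h+1-d$ and
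\[
\beta=\sqrt{\frac2\pi}\,\frac R\sigma\left(\frac{|\ell A|+d|\ell A_1|}{1-|t|}\,|s|^L+\frac{|\ell A_1|}{1-|s|}\,|t|^P\right).
\]
Then every controller of reach $d$, from every initial history, satisfies
\begin{equation}\label{mainlower}
\PP\{|x_k|\le R\text{ for }1\le k\le PN\}\le
\left(\frac{(2R)^n}{(2\pi)^{n/2}|\det E|}\right)^{(d+1)P}\beta^{\lfloor(h-2d)/L\rfloor}.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: cutting the array.} Put $x_{i,p}=x_{1+i+pN}$. The samples $x_1,\dots,x_{PN}$ fill the columns $0\le i<N$ and the rows $0\le p<P$. Their joint density is a product of Gaussian transition densities, one for each entry. Besides $x_{i,p}$ itself, the factor of $x_{i,p}$ involves only
\[
x_{i-1,p},\dots,x_{i-d-1,p}\qquad\text{and}\qquad x_{i,p-1},\dots,x_{i-d,p-1}.
\]
Call the last $d+1$ columns the \emph{cut}. Since $x_{j,p}=x_{j+N,p-1}$, an entry in this list with a negative index belongs to the cut or to the initial history.

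The probability in \eqref{mainlower} is the integral of the joint density over a product of cubes $[-R,R]^n$. Bound each of the $(d+1)P$ factors of the cut by $(2\pi)^{-n/2}/|\det E|$. The cut variables range over a set of volume $(2R)^{n(d+1)P}$. It therefore suffices to fix their values and show that the remaining integral is at most $\beta^{\lfloor(h-2d)/L\rfloor}$.

There are $h-2d$ remaining columns. Divide them into $\lfloor(h-2d)/L\rfloor$ blocks of $L$ consecutive columns, and possibly one shorter block. With the cut fixed, the factors of a block involve only that block and the columns to its left. For fixed values of those columns, the product of these factors is a probability density on the block. It is the law obtained by generating the entries of the block in time order from \eqref{sys}, with independent standard normal noises. We show that, under this law, a full block lies in the cubes with probability at most $\beta$, whatever the fixed values are. Integrating out the blocks from right to left then proves the theorem.

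\emph{Step 2: one block.} Renumber its columns $0,\dots,L-1$, and let $w_{i,p}$ be the noise that generates $x_{i,p}$. Since $\ell G=0$,
\begin{equation}\label{scalar}
\ell Ew_{i,p}=\ell x_{i,p}-\ell Ax_{i-1,p}-\ell A_1x_{i-d,p-1}.
\end{equation}
Consider $S=\sum_{i=0}^{L-1}\sum_{p=0}^{P-1}s^it^p\,\ell Ew_{i,p}$. Its real part is Gaussian with variance at least $\sigma^2$, as the term $i=p=0$ shows.

Substitute \eqref{scalar} into $S$. The entries outside the block contribute a constant $S_0$. Because $\ell=s\ell A+s^dt\ell A_1$, the coefficient of an entry $x_{i,p}$ of the block is
\[
s^it^p\big(s\,\ell A\,\mathbf 1\{i=L-1\}+s^dt\,\ell A_1\,\mathbf 1\{i+d\ge L\text{ or }p=P-1\}\big).
\]
At most $d$ columns have $i+d\ge L$, and $|s|^{i+d}\le|s|^L$ in each of them. So if all entries of the block have norm at most $R$, then $|S-S_0|\le\beta\sigma\sqrt{\pi/2}$. The density of $\operatorname{Re}S$ is at most $1/(\sigma\sqrt{2\pi})$, so this event has probability at most $\beta$.
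\end{proof}

\begin{corollary}[\textbf{Growth with the Delay}]\label{growth}
Let $(s,t)\in Z_d$ be inner with $t\ne0$, and put $\lambda=-\log|t|$. Define $R$ as follows.
\begin{itemize}
\item[(i)] If $s\ne0$, let $R=e^{c\sqrt h}$, where $0<c<\frac12\sqrt{\kappa\lambda/(n(d+1))}$ and $\kappa=-\log|s|$.
\item[(ii)] If $s=0$, let $R=e^{ch}$, where $0<c<\lambda/(2n)$.
\end{itemize}
There is $c'>0$ such that, for all large $h$, every controller of reach $d$ and every initial history give $\PP\{|x_k|\le R\text{ for }1\le k\le h^2\}\le e^{-c'h}$.
\end{corollary}
\begin{proof}
Put $r=\log R$ and $P=\lceil2r/\lambda\rceil$. Take $L=\lceil2r/\kappa\rceil$ in case (i). Take $L=1$ in case (ii), where necessarily $d=0$. In both cases $\beta\le Ce^{-r}$, and $PN\le h^2$ for large $h$. The logarithm of the right side of \eqref{mainlower} is at most
\[
\Big(\frac{2n(d+1)c^2}{\lambda}-\frac\kappa2\Big)h+O(\sqrt h)\quad\text{in case (i)},\qquad
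\Big(\frac{2nc^2}{\lambda}-c\Big)h^2+O(h)\quad\text{in case (ii)}.
\]
Both leading coefficients are negative.
\end{proof}

\begin{corollary}[\textbf{Limit on Certificates}]\label{cert}
The bound \eqref{muh} of any separable certificate also holds for some endpoint controller. In particular, in the setting of Corollary~\ref{growth} with $d=0$, $h$ large and $\T\ge h^2$, every separable certificate has $\mu_h\ge1-e^{-c'h}$.
\end{corollary}
\begin{proof}
At a history with endpoints $x,x_h$ and for an input value $u$, the left side of \eqref{drift} is
\[
\EE\,g(Ax+A_1x_h+Gu+Ew)-g(x)+\tilde g(x)-\tilde g(x_h).
\]
The intermediate samples do not appear. Hence the endpoint controller $\Pi(x,x_h)=u(x,0,\dots,0,x_h)$ satisfies \eqref{drift} at every history, and \eqref{muh} applies to it.
\end{proof}

\begin{remark}
These bounds remain valid under input constraints. Moreover, linearity was used only in \eqref{scalar}. They therefore hold for every polynomial plant of \citet{AANL} with invertible $E$ whose nonlinear terms and input matrix are annihilated by $\ell$.
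\end{remark}

\section{Controllers that Match the Lower Bounds}\label{sec:upper}
Assumption~\ref{ass} is in force throughout this section. We first design a controller with a finite memory that is read after one step and after one row. We then store this memory in the plant.

\subsection{Reductions and Deadbeat Inputs}\label{sec:red}
It suffices to treat $d=0$. For $d\ge1$, the stacked state $[x_k;\dots;x_{k-d}]$ obeys a linear system with delay $h-d$, whose endpoint controllers are the controllers of reach $d$. A row vector $[\ell_0,\dots,\ell_d]$ annihilates its Hautus matrix exactly when
\[
\ell_j=s^{d-j}t\,\ell_0A_1\quad(1\le j\le d),\qquad \ell_0(I-sA-s^dtA_1)=0,\qquad\ell_0G=0.
\]
So the zero set of the stacked system is $Z_d$. Before Theorem~\ref{main} we use only that $G\ne0$ and that the zero set $Z$ is finite, with no point having $t=0$ or a coordinate of modulus one.

Since no zero has $t=0$, every uncontrollable eigenvalue of $(A,G)$ vanishes. After a preliminary linear feedback from $x_k$, which leaves $Z$ unchanged, we may thus assume that $A$ is nilpotent. With $N=h+1$, write the system as
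\begin{equation}\label{sys2}
x_k=Ax_{k-1}+A_1x_{k-N}+Gv_k+e_k,
\end{equation}
where $v_k$ is chosen from $(x_{k-1},x_{k-N})$. For now $e_k$ is an arbitrary bounded disturbance.

A \emph{pass} is a run of $N$ steps. Suppose that $v=0$, and that the disturbances and the $N$ preceding states have norm at most $b$. Unrolling \eqref{sys2} and using nilpotency gives a constant $C_0\ge1$, independent of $N$, such that
\begin{equation}\label{open}
|x_k|\le C_0^{\,p}\,b\quad\text{during the next $p$ passes.}
\end{equation}

We identify a sequence indexed by $k\ge0$ with its power series in $s$. Put $D=I-sA-tA_1$ and $D_N=I-sA-s^NA_1$. For a history $x_{-N},\dots,x_{-1}$, equation \eqref{sys2} reads
\begin{equation}\label{series}
D_Nx=Gv+e+f,\qquad f=Ax_{-1}+\sum_{i=0}^{N-1}s^iA_1x_{i-N}.
\end{equation}

\begin{lemma}\label{bezout}
If a real polynomial $p(s,t)$ vanishes on $Z$, then $p^jI=DX-GU$ for some $j\ge1$ and real polynomial matrices $X(s,t),U(s,t)$.
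\end{lemma}
\begin{proof}
The complex polynomials $q$ for which $qI=DX-GU$ is solvable form an ideal. By the adjugate formula, it contains all maximal minors of $[D,\,-G]$, whose common zero set is $Z$. Apply Hilbert's Nullstellensatz and take real parts.
\end{proof}

The next lemma says that an impulse of known value can be cancelled in a bounded number of passes, starting at any later pass.

\begin{lemma}[\textbf{Deferred Deadbeat Input}]\label{dead}
There is an integer $K$ with the following property. For all large $N$, all $0\le i<N$ and all $p\ge1$, there are real polynomial matrices $X_{i,p}(s),U_{i,p}(s)$ with
\[
D_NX_{i,p}-GU_{i,p}=s^iI .
\]
Their degrees are below $(p+K)N$, their coefficients have norm at most $C^p$, and $s^{pN}$ divides $U_{i,p}$.
\end{lemma}
\begin{proof}
We first find $X_N,U_N$ of degree $O(N)$ with
\begin{equation}\label{BN}
D_NX_N-GU_N=I,\qquad\|X_N\|+\|U_N\|\le C.
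\end{equation}
If $Z$ is empty, apply Lemma~\ref{bezout} to the constant $1$ and set $t=s^N$. Otherwise that lemma represents $\varphi_0(s)I$ and $\chi(t)I$ in the form $DX-GU$, for nonconstant real polynomials $\varphi_0,\chi$ whose roots are the first and second coordinates of the zeros. We normalize $\chi(0)=1$.

No root of $\varphi_0$ lies on the unit circle. On a small disk around each root, $1/\chi(s^N)$ is therefore analytic for large $N$ and tends uniformly to $1$ or to $0$. Let $b_N$ be its Hermite interpolant at the roots of $\varphi_0$, counted with multiplicity. This is a real polynomial of degree below $\deg\varphi_0$, and $\|b_N\|\le C$ by Cauchy's estimates. Then $a_N=(1-b_N\chi(s^N))/\varphi_0$ is a polynomial of degree $O(N)$. The Laurent series of $1/\varphi_0$ on the unit circle is absolutely summable, so $\|a_N\|\le C$. Insert the two representations, with $t=s^N$, into $a_N\varphi_0+b_N\chi(s^N)=1$. This gives \eqref{BN}.

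Now let $X'$ be the part of the power series $s^iD_N^{-1}$ of degree below $pN$. Then $D_NX'=s^iI-s^{pN}Y$ with $\deg Y<N$. By \eqref{open}, the coefficients of $X'$ and $Y$ have norm at most $C^p$. Take $X_{i,p}=X'+s^{pN}X_NY$ and $U_{i,p}=s^{pN}U_NY$.
\end{proof}

\subsection{Design with Finite Memory}
\begin{definition}[\textbf{Relay Controller}]
A relay controller has a finite set $\mathcal Q$ of symbols and operates by
\[
(c_k,v_k)=\Phi_k(c_{k-1},c_{k-N},x_{k-1},x_{k-N}),\qquad c_k\in\mathcal Q,
\]
with Borel maps $\Phi_k$. Symbols from before its start are blank.
\end{definition}

\begin{proposition}\label{relay}
For all large $N$ there are an integer $P=O(N^\nu)$ and a relay controller of period $PN$, with $|\mathcal Q|\le C^P$, such that $|x_k|\le C^P$ at all times whenever the initial states and all disturbances have norm at most $1$. One may require $P$ to exceed any given constant.
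\end{proposition}
\begin{proof}
The controller works in \emph{epochs} of $P$ passes, numbered $0,\dots,P-1$. Within an epoch we count time from $0$, so that \eqref{series} applies. Suppose that the $N$ states preceding the epoch have norm at most $H\ge1$. We choose $P$ and $H$ in Step~3.

\emph{Step 1: marking positions.} Suppose first that $\nu<1$. Each zero $(s_0,t_0)$ with $|t_0|>1$ contributes a factor $1-t/t_0$ to a polynomial $\psi(t)$. Each other zero has $|t_0|<1$, hence $s_0\ne0$, and contributes a factor $1-s/s_0$ to a polynomial $\varphi(s)$. Both polynomials are real. After raising them to a power, Lemma~\ref{bezout} gives
\begin{equation}\label{split}
\varphi(s)\psi(t)I=DX-GU,\qquad\varphi(0)=\psi(0)=1.
\end{equation}
The roots of $\psi$ lie outside the closed unit disk. If $\nu=0$, so do those of $\varphi$. Enlarge $K$ from Lemma~\ref{dead} so that it exceeds the degrees of $\varphi,\psi,X,U$ in each variable.

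Mark some of the positions $0,\dots,N-1$ as follows.
\begin{itemize}
\item If $\nu=0$, mark the last $K$ positions.
\item If $\nu=1/2$, mark these and also all $i$ with $(i\bmod L)<K$, where $L=\lceil\sqrt N\rceil$.
\item If $\nu=1$, mark all positions and put $\varphi=\psi=1$, $X=U=0$. In this case $q=0$ below, and \eqref{split} is not used.
\end{itemize}
Let $i_1,\dots,i_M$ be the marked positions, so that $M=O(N^\nu)$.

\emph{Step 2: decomposing the history.} Let $\hat f$ be the polynomial $f$ of \eqref{series} with all states rounded. During pass $0$, compute the integer vectors
\begin{equation}\label{rec}
y_i=\Big\lfloor\hat f_i-\sum_{j=1}^K\varphi_jq_{i-j}\Big\rceil,\qquad
(q_i,\rho_i)=\begin{cases}(0,y_i)&i\text{ marked},\\(y_i,0)&i\text{ unmarked},\end{cases}
\end{equation}
for $0\le i<N$. Set $q_i=\rho_i=0$ for other $i$. Because the last $K$ positions are marked, $\deg(\varphi q)<N$. Therefore
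\begin{equation}\label{dec}
f=\varphi q+\rho+\delta,\qquad\deg\delta<N,\quad|\delta_i|\le C.
\end{equation}

We claim that $|y_i|\le\Lambda H$, where $\Lambda\ge1$ is independent of $H$ and $\log\Lambda=O(N^\nu)$. For $\nu=1$ this follows from $|\hat f_i|\le CH$. For $\nu=1/2$, any $K$ consecutive marked positions reset the recursion \eqref{rec}, so $\Lambda=C^L$ works. For $\nu=0$, the sequence $q$ agrees with the series $(f-\delta)/\varphi$ at all unmarked positions. The coefficients of $1/\varphi$ are summable, so $\Lambda=C$ works.

\emph{Step 3: the input.} Take $P\ge(M+3)K$ and put $P'=P-2K$. Let $\omega(t)$ be the part of the Taylor series of $1/\psi$ of degree below $P'$. For a fixed $\theta\in(0,1)$,
\[
\psi\omega=1-t^{P'}\varepsilon(t),\qquad\|\omega\|\le C,\qquad\|\varepsilon\|\le C\theta^P.
\]
Define the input $v$ and a comparison trajectory $x'$ by
\begin{align}
v&=U(s,s^N)\,\omega(s^N)\,q+\sum_{j=1}^MU_{i_j,jK}\,\rho_{i_j},\label{input}\\
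x'&=X(s,s^N)\,\omega(s^N)\,q+\sum_{j=1}^MX_{i_j,jK}\,\rho_{i_j}.\notag
\end{align}
Both have degree below $(P-1)N$, so both vanish in the last pass. Combining \eqref{series}, \eqref{split}, \eqref{dec} and Lemma~\ref{dead} gives, within the epoch,
\[
D_N(x-x')=e+\delta+s^{P'N}\varepsilon(s^N)\,\varphi q .
\]
The last term acts only during the final $2K$ passes. By \eqref{open}, there is a constant $C_1\ge C_0$, independent of $P$ and $H$, such that
\[
|x_k-x'_k|\le C_1^P+C_1\theta^P\Lambda H\qquad(0\le k<PN).
\]
Choose $P=O(N^\nu)$ so large that also $C_1\theta^P\Lambda\le1/2$, and put $H=2C_1^P$. The states in the last pass then have norm at most $H$, so the argument repeats in the next epoch. Since $\Lambda\le\theta^{-P}$ and $M<P$, at all times in the epoch
\[
|x_k|\le H+(M+1)C^P\Lambda H,
\]
which is at most $C^P$ for a larger $C$.

The controller is started at the last pass of a fictitious epoch, in which $v=0$. By \eqref{open}, the states preceding the first real epoch have norm at most $C_0\le H$.

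\emph{Step 4: the memory.} The symbol $c_k$ consists of two registers and the list of the vectors $y_{(k-a)\bmod N}$, $0\le a\le K$, with zeros where $k-a<0$. Algorithm~\ref{alg} updates it.

The coefficient of $s^k$ in the first term of \eqref{input} is a function of $k$ and this list. The $j$th term of the sum in \eqref{input} is supported in passes $jK,\dots,(j+1)K-1$. Throughout these passes, register $j\bmod2$ contains $\rho_{i_j}$. So $v_k$ is a function of $k$ and $c_k$.

A symbol consists of $K+3$ integer vectors of norm at most $\Lambda H$. Larger values do not occur under our hypotheses and may be clipped. Thus $|\mathcal Q|\le(2\Lambda H+1)^{n(K+3)}\le C^P$.
\end{proof}

\begin{algorithm}[t]
\caption{Step $k=pN+i$ of an epoch, with $0\le i<N$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $c_{k-1},c_{k-N},x_{k-1},x_{k-N}$, with blank symbols read as zero
\STATE Copy the list and the registers from $c_{k-1}$. If $k=0$, set them to zero.
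\STATE If $p=0$, compute $y_i$ by \eqref{rec}. Otherwise read $y_i$ from the head of the list in $c_{k-N}$.
\STATE Put $y_i$ at the head of the list and drop the oldest entry.
\STATE If $p=jK-1$ and $i=i_j$ for some $j\le M$, copy $y_i$ into register $j\bmod2$.
\ENSURE The new symbol $c_k$ and the coefficient $v_k$ of \eqref{input}
\end{algorithmic}
\end{algorithm}

\subsection{Design without Memory}
We now superimpose on the trajectory a signal from which the symbols can be read.

\begin{proposition}[\textbf{The Plant as Memory}]\label{store}
For all large $N$, and for initial states and disturbances of norm at most $1$:
\begin{itemize}
\item[(a)] some controller $v_k=\Pi_k(x_{k-1},x_{k-N})$ keeps $|x_k|\le e^{CN^\nu}$ at all times;
\item[(b)] some time-invariant controller $v_k=\Pi(x_{k-1},x_{k-N})$ keeps $|x_k|\le N^Ce^{CN^\nu}$ at all times.
\end{itemize}
\end{proposition}
\begin{proof}
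Let $\bar x_k,\bar v_k,c_k$ be generated by the relay controller of Proposition~\ref{relay} from the same initial states and disturbances. Then $|\bar x_k|\le H_1:=C^P$.

\emph{Step 1: a carrier.} Fix $\bar u$ with $G\bar u\ne0$. The support $\Gamma_0$ of the polynomial vector $\operatorname{adj}(D)G\bar u$ contains $(0,0)$ and lies in $J=\{0,\dots,n\}^2$. Multiply this vector by a scalar polynomial with generic coefficients supported on $J$. The product $\Xi(s,t)$ has support $\Gamma=\Gamma_0+J$, and all coefficients of $D\Xi$ lie in the range of $G$.

Every nonzero point of $\Gamma$ is a point of $\Gamma_0$ plus a nonzero point of $J$, because $(0,0)\in\Gamma_0\subseteq J$. It therefore remains in $\Gamma$ after subtracting one of $(1,0)$ and $(0,1)$.

For large $N$, write $\Xi(s,s^N)=\sum_{a\in\Delta}\xi_as^a$, where $\Delta=\{i+jN:(i,j)\in\Gamma\}$. The cardinality of $\Delta$ and the collection of nonzero vectors $\xi_a$ do not depend on $N$. Also
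\begin{equation}\label{pred}
0\in\Delta,\qquad\Delta\setminus\{0\}\subseteq(\Delta+1)\cup(\Delta+N).
\end{equation}
For any real sequence $\zeta_k$ that vanishes before the start, the signal $z_k=\sum_{a\in\Delta}\xi_a\zeta_{k-a}$ vanishes on the initial history and satisfies
\begin{equation}\label{range}
z_k-Az_{k-1}-A_1z_{k-N}\in\operatorname{range}G.
\end{equation}

\emph{Step 2: a code.} Attach a label $b_k$ to each time from the start onwards. In case (a), use a greedy coloring with $|\Delta|^2$ colors, so that $b_k\ne b_{k'}$ whenever $0\ne k-k'\in\Delta-\Delta$. In case (b), let $b_k$ be the phase of the relay controller modulo $PN$, with $P$ so large that $PN>2\max\Delta$. The \emph{letter} at time $k$ is $\alpha_k=(b_k,c_k)$. Let $\mathcal A$ be the alphabet of all possible letters.

The \emph{window} at time $k$ consists of the letters $\alpha_{k-a}$, $a\in\Delta$, omitting times before the start. Its letters are distinct, and the set of these letters determines the offset $a$ of each. In case (a) this holds because $k$ is known. In case (b), the label $b_k$ of a nonempty window is its only label from which all its labels are obtained by subtracting elements of $\Delta$ modulo $PN$.

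Choose independent uniform numbers $\zeta(\alpha)\in[0,B]$ for $\alpha\in\mathcal A$. To each injective partial map $a\mapsto\alpha(a)$ from $\Delta$ to $\mathcal A$, associate the codeword $\sum_a\xi_a\zeta(\alpha(a))$. If two such maps have different ranges, some letter occurs in exactly one of them. Conditioning on all other letters shows that the two codewords are within $4H_1$ of each other with probability at most $8H_1/(B\min_a|\xi_a|)$. There are at most $(|\mathcal A|+1)^{2|\Delta|}$ pairs. Hence, for
\[
B=9H_1(|\mathcal A|+1)^{2|\Delta|}\big/\min_a|\xi_a|,
\]
some choice of $\zeta$ separates all codewords with different ranges by more than $4H_1$. Fix this choice and put $\zeta_k=\zeta(\alpha_k)$.

\emph{Step 3: the controller.} We maintain $x_k=\bar x_k+z_k$ by induction. Given this identity at time $k$, the codeword $z_k$ lies within $H_1$ of $x_k$. Every codeword within $2H_1$ of $x_k$ has the same set of letters. So $x_k$ reveals its window, and with it $z_k$ and $\bar x_k$.

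From $x_{k-1}$ and $x_{k-N}$, the controller thus recovers $c_{k-1},c_{k-N},\bar x_{k-1},\bar x_{k-N}$. In case (b) it also recovers the phase, and an empty window at time $k-1$ signals the start. It then computes $c_k$ and $\bar v_k$. By \eqref{pred}, it knows all other letters of the window at time $k$, so it knows $z_k$. It applies
\[
v_k=\bar v_k+G^+(z_k-Az_{k-1}-A_1z_{k-N}),
\]
where $G^+$ is the pseudoinverse. By \eqref{range}, this gives $x_k=\bar x_k+z_k$. At pairs that cannot be decoded, set $v_k=0$.

Finally, $|x_k|\le H_1+CB$. We have $|\mathcal A|\le C^P$ in case (a) and $|\mathcal A|\le NC^P$ in case (b). Since $P=O(N^\nu)$, both bounds follow.
\end{proof}

\begin{theorem}[\textbf{Trichotomy}]\label{main}
Let Assumption~\ref{ass} hold at reach $d$, and let $\nu$ be the delay exponent. There are $C$ and $h_0$ such that, for all $h\ge h_0$, $\T\ge1$ and $\mu\in(0,1)$,
\begin{align}
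R_d(h,\T,\mu)&\le e^{Ch^\nu}\sqrt{\log(2\T/\mu)},\label{up1}\\
R_{\rm poly}(h,\T,\mu)&\le h^Ce^{Ch^\nu}\sqrt{\log(2\T/\mu)}\qquad\text{if }d=0.\label{up2}
\end{align}
Moreover, $R_d(h)=\Theta(\sqrt{\log h})$ if $\nu=0$, and $R_d(h)=e^{\Theta(h^\nu)}$ if $\nu\in\{1/2,1\}$. If $d=0$ and $\nu\in\{1/2,1\}$, then also $R_{\rm poly}(h)=e^{\Theta(h^\nu)}$.
\end{theorem}
\begin{proof}
For a suitable $W=C\sqrt{\log(2\T/\mu)}\ge2$, the event $\mathcal E=\{|Ew_k|\le W\text{ for }0\le k<\T\}$ has probability at least $1-\mu/2$. Rescale the controller of Proposition~\ref{store}(a) to $W\Pi_k(\cdot/W)$. With the reductions of Section~\ref{sec:red}, this proves \eqref{up1}.

For \eqref{up2}, rescale the controller of Proposition~\ref{store}(b) by $W'=(|A|+|A_1|+1)W$. Modify it so that it outputs $0$, and does not start, as long as $x_{k-1}$ has an empty window and $|x_{k-1}|\le2$. On $\mathcal E$, the first state outside $[-2,2]^n$ has norm at most $W'$. So the construction starts from an admissible history, if it starts at all. Call the resulting law $\Pi$. On $\mathcal E$, it keeps the state within $R=W'N^Ce^{CN^\nu}$ up to time $\T$.

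The map $\Pi$ takes finitely many values and vanishes near the origin. At each pair visited on $\mathcal E$, the decoded windows are locally constant. So $\Pi$ is locally constant there, unless $|x_{k-1}|=2$ or a state coordinate being rounded is a half-integer after decoding and rescaling. The initial states have norm at most $1$ and are never rounded, because the first pass is idle. All later states have densities, and there are finitely many codewords. The exceptions therefore have probability zero.

Mollify $\Pi$ at scale $1/j$, approximate the result within $1/j$ by a polynomial on the ball of radius $j$, and subtract the constant term. The resulting polynomials $\Pi^{(j)}$ vanish at $0$. They satisfy $\Pi^{(j)}(p_j)\to\Pi(p)$ whenever $p_j\to p$ and $\Pi$ is locally constant at $p$.

Suppose that each $\Pi^{(j)}$ had an initial history in $X_a^{h+1}$ from which it keeps the state within $2R$ up to time $\T$ with probability less than $1-\mu$. Pass to a subsequence along which these histories converge. By induction on $k\le\T$, the trajectories converge almost surely on $\mathcal E$ to the trajectory of $\Pi$ from the limit history. By Fatou's lemma, the lower limit of the probabilities is at least $1-\mu/2$, a contradiction. So some $\Pi^{(j)}$ achieves radius $2R$. After adding the preliminary linear feedback, it is a polynomial vanishing at the origin, and hence has the form \eqref{poly}. This proves \eqref{up2}.

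For $\nu>0$, the matching lower bounds follow from Lemma~\ref{finite}, Corollary~\ref{growth} and $R_0\le R_{\rm poly}$. For $\nu=0$, note that under any controller the first coordinate of $x_{k+1}$ is conditionally Gaussian with a fixed variance $\sigma_1^2>0$. The probability of staying within $\sigma_1\sqrt{\log h}$ for $h^2$ steps is thus at most $\PP\{|\mathcal N(0,1)|\le\sqrt{\log h}\}^{h^2}$, which tends to zero.
\end{proof}

\begin{corollary}[\textbf{A Fixed Reach Suffices}]
If $(A,G)$ is controllable and $Z_0$ has no point with $|s|=1$, then $R_d(h)=\Theta(\sqrt{\log h})$ for every sufficiently large fixed $d$.
\end{corollary}
\begin{proof}
The set $Z_0$ is finite and avoids $t=0$. In \eqref{Zd}, $|t/s^d|$ therefore tends to infinity if $|s|<1$, and to zero if $|s|>1$. So for large $d$, Assumption~\ref{ass} holds and $\nu=0$.
\end{proof}

\subsection{Discussion}
The exponent $1/2$ comes from the same balance in both halves of the proof. Within radius $R$, a controller can cancel the delayed terms as they arrive for about $\log R$ consecutive steps, after which the required input is too large. This leaves about $h/\log R$ unstable quantities per pass that must be known before they arrive. News of them has to travel through the current state, which holds about $\log R$ digits. Safety therefore needs $(\log R)^2$ to be of order $h$.

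The lower bounds are explicit, whereas the upper bounds are existence results. They use unconstrained inputs and give no bound on the polynomial degree, which may depend on $h$, $\T$ and $\mu$. Their role is to show that the lower bounds have the right order. For design, the useful step is to compute $Z_0$ before searching for a certificate, and to read more of the history if an inner zero is present. This matters mainly for single-input and structured plants. A rank drop of the Hautus matrix has codimension $m+1$, so a generic plant with $m\ge2$ has no zeros.

\section{Case Study}\label{sec:case}
For $a>1$ and $0\le b<1$, consider the planar plant with state $x_k=[y_k;z_k]$ given by
\begin{equation}\label{ex}
y_{k+1}=a\,y_{k-h}+z_k-b\,u_k+w_{k,1},\qquad z_{k+1}=u_k+w_{k,2}.
\end{equation}
Its matrices are
\[
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad A_1=\begin{bmatrix}a&0\\0&0\end{bmatrix},\quad G=\begin{bmatrix}-b\\1\end{bmatrix},\quad E=I,
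\]
and $(A,G)$ is controllable. The left kernel of $G$ is spanned by $\ell=[1,\ b]$, and $\ell(I-sA-tA_1)=[1-at,\ b-s]$. Hence $Z_0=\{(b,1/a)\}$.

\subsection{Asymptotic behavior}
If $b=0$, Theorem~\ref{main} gives $R_0(h)=e^{\Theta(h)}$ and $R_1(h)=\Theta(\sqrt{\log h})$. If $b>0$, it gives
\[
R_d(h)=\begin{cases}e^{\Theta(\sqrt h)}&\text{if }ab^d>1,\\ \Theta(\sqrt{\log h})&\text{if }ab^d<1.\end{cases}
\]
The reach needed thus tends to infinity as $b\to1$ with $a$ fixed. The zero solves a nonsingular $2\times2$ linear system, so it moves continuously under small perturbations of $A,A_1,G$. Consequently $R_0(h)=e^{\Theta(\sqrt h)}$ on an open set of planar single-input plants.

When $ab^d<1$, no coding is needed. The linear controller
\begin{equation}\label{lin}
u_k=-a\sum_{i=1}^db^{\,i-1}y_{k-h+i}
\end{equation}
satisfies $u_{k-1}-bu_k=-ay_{k-h}+ab^dy_{k-h+d}$. For $k\ge1$ it therefore gives the contraction
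\begin{equation}\label{closed}
y_{k+1}=ab^d\,y_{k-h+d}+w_{k,1}+w_{k-1,2}.
\end{equation}

\subsection{A finite instance}
Take $a=3$, $b=1/2$, $h=440$, $R=100$ and $\T=8\cdot441=3528$. Apply Theorem~\ref{lower} with $d=0$, $L=11$ and $P=8$. Here $\sigma^2=5/4$, $|\ell A|=1$ and $|\ell A_1|=3$, so
\[
\beta=\sqrt{\frac2\pi}\,\frac{100}{\sqrt{5/4}}\Big(\frac32\,2^{-11}+6\cdot3^{-8}\Big)<0.118 .
\]
Since $200^2/(2\pi)<6367$, every endpoint controller is \emph{safe} with probability at most $6367^8\cdot0.118^{40}<10^{-6}$. By Corollary~\ref{cert}, no separable certificate can guarantee more.

Now use \eqref{lin} with $d=2$, that is, $u_k=-3y_{k-h+1}-\frac32y_{k-h+2}$. From any initial history in $X_a^{h+1}$ we have $|\EE y_1|\le6.25$. By \eqref{closed}, every $y_k$ has mean at most $6.25$ in absolute value and variance at most $2/(1-9/16)=32/7$. Every state coordinate is therefore Gaussian, with mean below $30$ in absolute value and standard deviation below $10$. A union bound shows that this controller is \emph{unsafe} with probability at most $2\cdot3528\cdot2e^{-49/2}<10^{-6}$.

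\section{Conclusion}\label{sec:conclusion}
For linear plants satisfying Assumption~\ref{ass}, the safe radius under feedback from the ends of the history follows one of three growth laws, and a rank test tells which. When an inner zero is present, no refinement of separable certificates or of endpoint controllers avoids a radius exponential in $\sqrt h$ or in $h$, although a fixed number of additional samples does. The constants in the exponents of our upper and lower bounds do not match. Finding them remains open, as do the treatment of zeros with a coordinate of modulus one and the least polynomial degree that attains these rates.

\end{document}
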